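# A square root law for second derivatives of linear chance constraints under Gaussian distribution

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 90C15, 60D05, 52B05.

*Key words and phrases.* Chance constraints, singular normal distribution, sparse Hessian, Gaussian measure of faces, selection lemma.

ABSTRACT. For a nondegenerate system of $m$ linear inequalities, the formula of Henrion and Möller writes each mixed second derivative of its Gaussian probability as a bivariate density times another Gaussian probability. We determine how many of these $\binom m2$ probabilities matter. Each derivative is measured relative to the maximum of its density, which is the scale on which the formula controls errors. In this normalization, at most $Cm\sqrt{\log(e/\varepsilon)/\varepsilon}$ derivatives reach size $\varepsilon$, whatever the dimension and the correlations. The logarithm can be dropped for $m\ge\varepsilon^{-8}$, but not in general. For small $\varepsilon$ and all $m\ge 2/\sqrt\varepsilon$, an example in dimension four attains the order $m/\sqrt\varepsilon$ at any prescribed probability level. We also construct a pattern with $O(D)$ entries per row, independent of the decision, outside of which the normalized derivatives sum to $O(m\log(eD)/D)$. This bound cannot be improved uniformly in $m$, even by patterns that depend on the decision. Finally, for every order $k\ge2$, all but an arbitrarily small fixed fraction of the normalized mixed derivatives are $O((\sqrt{\log m}/m)^k)$, and this order is attained.

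## 1. Introduction

A linear chance constraint requires a decision $z\in\mathbb R^m$ to satisfy

$$\beta(z):=\mathbb P(A\xi\le z)\ge p \tag{1}$$

for a given level $p\in(0,1)$. Throughout, $A$ is a matrix of order $(m,s)$ with nonzero rows $a_i^T$, and $\xi\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ positive definite. Background and applications can be found in [13]. In general, each value of $\beta$ requires a numerical integration. It is therefore natural to measure the cost of a derivative by the number of probabilities needed to obtain it.

For $I\subseteq\{1,\dots,m\}$ put

$$F_I:=\{x\in\mathbb R^s\mid a_i^Tx=z_i\ (i\in I),\ \ a_i^Tx<z_i\ (i\notin I)\},$$

and let $\mathcal I(A,z)$ be the family of all $I$ with $F_I\neq\emptyset$. The system $Ax\le z$ is *nondegenerate* if the rows indexed by $I$ are linearly independent for each $I\in\mathcal I(A,z)$. In that case $\mathcal I(A,z)$ is closed under taking subsets. We start from the following result of Henrion and Möller.

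**Theorem 1.1** ([7], Theorem 3.3 and Proposition 6.1)**.** *Let $Ax\le z$ be nondegenerate. If $\{j\}\notin\mathcal I(A,z)$, then $\partial_j\beta(z)=0$. Otherwise,*

$$\partial_j\beta(z)=f_j(z_j)\,\mathbb P(A\xi\le z\mid a_j^T\xi=z_j),$$

*where $f_j$ is the density of $a_j^T\xi$. The last factor is the standard Gaussian probability of a nondegenerate system in $\mathbb R^{s-1}$, whose active index sets are the sets $I\setminus\{j\}$ with $j\in I\in\mathcal I(A,z)$.*

A gradient thus costs at most $m$ probabilities. It is observed in [7, Sections 4.3 and 4.4] that the formula transfers the precision of function values to derivatives and that it can be applied recursively. Whether second derivatives are worth the effort is left undecided there. The recursion needs up to $\binom m2$ probabilities for a Hessian.

We ask how far this number can be reduced by leaving out terms below the working precision $\varepsilon$, in the normalization of Section 2. Up to a factor $\sqrt{\log(e/\varepsilon)}$, the worst case has $m/\sqrt\varepsilon$ terms that cannot be left out, provided that $\varepsilon$ is small and $m\ge2/\sqrt\varepsilon$. For $m\ge\varepsilon^{-8}$ this is the exact order. So the relevant part of a Hessian has the size of about $\varepsilon^{-1/2}$ gradients, however many inequalities there are.

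Section 3 proves the upper bounds and gives a sparsity pattern that can be fixed before the optimization starts. Section 4 discusses consequences, higher orders and earlier work. Section 5 contains the examples that provide the lower bounds.

## 2. Mixed derivatives and their normalization

Let $\#I=k$, let $\partial_I:=\prod_{i\in I}\partial/\partial z_i$, and let a superscript $I$ select the rows indexed by $I$. Suppose that $Ax\le z$ is nondegenerate. Applying Theorem 1.1 $k$ times gives $\partial_I\beta(z)=0$ for $I\notin\mathcal I(A,z)$, and otherwise

$$\partial_I\beta(z)=f_I(z^I)\,p_I,\qquad p_I:=\mathbb P(A\xi\le z\mid A^I\xi=z^I). \tag{2}$$

Here $f_I$, the product of the successive conditional densities, is the density of $A^I\xi$.

If $p_I$ is computed with absolute error $\varepsilon$, then (2) has error at most $\varepsilon\max f_I$, uniformly in $z$. We therefore consider the *normalized derivatives*

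$$w_I:=(2\pi)^{k/2}\sqrt{\det\big(A^I\Sigma(A^I)^T\big)}\ \partial_I\beta(z)\in[0,1]. \tag{3}$$

For $I\in\mathcal I(A,z)$ this equals $\partial_I\beta(z)/\max f_I$. If $w_I<\varepsilon$, then replacing $\partial_I\beta(z)$ by zero respects the same uniform error bound. If $w_I>\varepsilon$, it does not. For pairs we write $w_{ij}$ and define

$$\nu(\varepsilon):=\#\{\{i,j\}\mid i\neq j,\ w_{ij}\ge\varepsilon\}.$$

The $w_I$ are unchanged if we pass to $A\Sigma^{1/2}$, $z-A\mu$ and a standard Gaussian vector. They are also unchanged if an inequality is multiplied by a positive number. In the proofs we may thus assume $\xi\sim\mathcal N(0,I_s)$ and $\|a_i\|=1$.

We write $\gamma$ for the standard Gaussian measure on whichever linear subspace is under consideration, $\varphi_s$ for its density on $\mathbb R^s$, and $\Phi$ for the one-dimensional distribution function. Let $N_I:=\operatorname{span}\{a_i\mid i\in I\}$ and $T_I:=N_I^\perp$, and let $\Pi_I$ be the orthogonal projector onto $N_I$. Then $F_I=h_I+K_I$, where $h_I\in N_I$ and $K_I$ is open and convex in $T_I$. For $I\in\mathcal I(A,z)$ we have $p_I=\gamma(K_I)$, whence

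$$w_I=e^{-\|h_I\|^2/2}\,\gamma(K_I)=(2\pi)^{k/2}\int_{F_I}\varphi_s\,do. \tag{4}$$

Here $do$ is the surface measure of dimension $s-k$.

**Remark 2.1.** The right-hand side of (4) is defined whenever $A^I$ has full row rank, even for a degenerate system. It is lower semicontinuous in $(A,z)$. Indeed, $h_I$ and $\Pi_I$ depend continuously on the data, and Fatou's lemma applies to

$$\gamma(K_I)=\mathbb P\big(a_j^T(h_I+\xi-\Pi_I\xi)<z_j\ \text{ for all } j\notin I\big).$$

## 3. Main result

The idea is to cut the polyhedron with parallel affine subspaces of dimension $k$. Faces of codimension $k$ become vertices of the sections, and different vertices have disjoint open normal cones.

For a matrix $B$ of order $(s,k)$ and a set $I$ with $\#I=k$ such that $A^IB$ is regular, put

$$Q_I(B):=\Big\{\sum_{i\in I}\lambda_iB^Ta_i\ \Big|\ \lambda_i>0\ (i\in I)\Big\}\subseteq\mathbb R^k.$$

**Lemma 3.1.** *For every random vector $X$ in $\mathbb R^s$ and every $c\in\mathbb R^k$,*

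$$\sum_{I:\ c\in Q_I(B)}\mathbb P\big((X+B\mathbb R^k)\cap F_I\ne\emptyset\big)\le1.$$

*Proof.* If $X+Bu\in F_I$ and $c\in Q_I(B)$, then $u$ is the unique maximizer of $c^Tu'$ subject to $A(X+Bu')\le z$, and $I$ is its active set. Hence the events in the sum are disjoint. □

For a fixed $B$, these probabilities may be much smaller than the $w_I$. We show that for a Gaussian $B$ the loss is only logarithmic and does not depend on $s$.

Two facts about Gaussian measure are needed. First, if $K$ is open and convex, then

$$\gamma(tK)\ge\gamma(K)^{t^2}\qquad(t\ge1). \tag{5}$$

A short proof is included as Lemma 6.1. Second, let $Y,Y'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$, where $0\le\rho\le1$. Nelson's hypercontractive inequality [12], applied to the indicator of a Borel set $S$, states that

$$\mathbb P(Y\in S,\ Y'\in S)\le\gamma(S)^{2/(1+\rho)}. \tag{6}$$

**Theorem 3.1.** *For each $k$ there is a constant $M_k$ with the following property. Let $\xi\sim\mathcal N(0,I_s)$, let $Ax\le z$ be nondegenerate, let $0<\varepsilon\le1$ and put $\ell:=\log(e/\varepsilon)$. Let $G$ be a matrix of order $(s,k)$ with independent standard Gaussian entries. Then, for each $I$ with $\#I=k$ and $w_I\ge\varepsilon$, there is an event $E_I$, determined by $G$, such that $\mathbb P(E_I)\ge3/4$ and $A^IG$ is regular on $E_I$. Moreover, for every realization of $G$ and every $c\in\mathbb R^k$,*

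$$\sum_{I:\ w_I\ge\varepsilon,\ E_I\text{ occurs},\ c\in Q_I(G)}w_I\ \le\ M_k\,\ell^{k/2}. \tag{7}$$

*Proof.* Put

$$\eta:=\frac1{200\,\ell},\qquad\sigma^2:=1-\eta,\qquad U:=\{u\in\mathbb R^k\mid\|u\|^2\le\eta\}.$$

Let $g\sim\mathcal N(0,I_s)$ be independent of $G$, and define

$$q_I(G):=\mathbb P\big((\sigma g+G\mathbb R^k)\cap F_I\neq\emptyset\mid G\big).$$

By Lemma 3.1, it suffices to find $E_I$ such that $q_I(G)\ge w_I/(M_k\ell^{k/2})$ on $E_I$.

Fix $I$ and write $h=h_I$, $K=K_I$. From (4) we have $\|h\|^2\le2\ell$ and $p_I\ge e^{-\ell}$. In orthonormal coordinates adapted to $N_I\oplus T_I$, split $g$ into $g_N,g_T$ and $G$ into $G_N,G_T$. These four blocks are independent and standard Gaussian.

If $G_N$ is regular, then so is $A^IG$, and $\sigma g+Gu$ lies in $h+T_I$ exactly for $u=G_N^{-1}(h-\sigma g_N)$. Integrating against the density of this $u$ gives

$$q_I(G)=\frac{|\det G_N|}{(2\pi\sigma^2)^{k/2}}\int_{\mathbb R^k}\exp\Big(-\frac{\|h-G_Nu\|^2}{2\sigma^2}\Big)Z(u)\,du, \tag{8}$$

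where $Z(u):=\mathbb P(\sigma g_T+G_Tu\in K\mid G)$.

We first estimate $Z$. For $u\in U$, its mean is $v(u):=\gamma(tK)$, where $t^2=(\sigma^2+\|u\|^2)^{-1}\in[1,1+2\eta]$. By (5),

$$v(u)\ge p_I^{1+2\eta}\ge\max\{p_I/2,\ e^{-2\ell}\}.$$

The second moment $\mathbb EZ(u)^2$ is the probability that both $\sigma g_T+G_Tu$ and $\sigma g_T'+G_Tu$ lie in $K$, where $g_T'$ is an independent copy of $g_T$. These vectors have correlation $\rho=t^2\|u\|^2\le\eta$. Hence (6) yields

$$\mathbb EZ(u)^2\le v(u)^{2-2\rho}\le v(u)^2e^{4\eta\ell}\le\big(1+\tfrac1{32}\big)v(u)^2.$$

Let $\bar Z$ be the average of $Z(u)/v(u)$ over $U$. It has mean $1$ and, by Jensen's inequality, variance at most $1/32$. By Chebyshev's inequality, $\mathbb P(\bar Z\ge1/2)\ge7/8$.

Choose $R$, depending only on $k$, such that $\|G_N\|\le R$ and $|\det G_N|\ge1/R$ hold together with probability at least $7/8$. Let $E_I$ be the event that these two inequalities and $\bar Z\ge1/2$ hold. Then $\mathbb P(E_I)\ge3/4$. On $E_I$, every $u\in U$ satisfies

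$$\sigma^{-2}\|h-G_Nu\|^2\le(1+2\eta)\big(\|h\|^2+2R\sqrt{2\ell\eta}+R^2\eta\big)\le\|h\|^2+2(1+R+R^2).$$

Restricting the integral in (8) to $U$, we obtain

$$q_I(G)\ge\frac{e^{-1-R-R^2}}{R\,(2\pi)^{k/2}}\ e^{-\|h\|^2/2}\ \frac{p_I}4\ \operatorname{vol}(U).$$

Now $\operatorname{vol}(U)$ is a constant multiple of $\ell^{-k/2}$, and $e^{-\|h\|^2/2}p_I=w_I$. This is the required bound. □

For $k=2$ the cones can be counted directly. The next lemma is a weighted, circular form of the selection lemma for intervals in [3].

**Lemma 3.2.** *Let $b_l$ $(l\in V)$ be finitely many nonzero vectors in $\mathbb R^2$. For linearly independent $b_i,b_j$, let $Q_{ij}$ be the open cone they span, and put $n_{ij}:=\#\{l\in V\mid b_l\in\overline{Q_{ij}}\}$. Let $\mathcal E$ be a set of such pairs with weights $w_{ij}\ge0$. Assume that the open cones of $\mathcal E$ cover each point with total weight at most $\Lambda>0$. Then:*

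*(a) For each $i$ and each $D>0$, at most $2D$ indices $j$ satisfy $n_{ij}\le D$.*

*(b) The closed cones of $\mathcal E$ cover each $b_l$ with total weight at most $2\Lambda$. In particular, $\sum_{\mathcal E}w_{ij}n_{ij}\le2\Lambda\,\#V$.*

*(c) If all weights are at least $\varepsilon$, then $\#\mathcal E\le\#V\sqrt{8\Lambda/\varepsilon}$.*

*Proof.* Consider the indices $j$ with $n_{ij}\le D$ for which $b_j$ lies on a given side of the line $\mathbb Rb_i$. The widest of their closed cones contains all these $b_j$, so there are at most $D$ of them. This proves (a).

Rotate $b_l$ by a sufficiently small angle in each of the two directions. Every closed cone containing $b_l$ has one of the two resulting vectors in its interior. This proves the first part of (b), and summation over $l$ gives the second.

By (a) and (b), $\#\mathcal E\le D\,\#V+2\Lambda\,\#V/(\varepsilon D)$. The choice $D=\sqrt{2\Lambda/\varepsilon}$ gives (c). □

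The same numbers $n_{ij}$ define our sparsity pattern. In the standardized setting, let $G$ be as in Theorem 3.1 with $k=2$, and take $b_l:=G^Ta_l$ for $l=1,\dots,m$. These vectors are almost surely nonzero. For $D\ge1$ put

$$S_D:=\big\{\{i,j\}\ \big|\ a_i,a_j\text{ linearly independent},\ \mathbb P(n_{ij}\le D)\ge\tfrac12\big\}. \tag{9}$$

The law of $(b_1,\dots,b_m)$ depends only on the correlation matrix of $A\xi$, and hence so does $S_D$.

**Theorem 3.2.** *There is an absolute constant $C$ such that the following holds for all $m,s,A,\mu,\Sigma$ as in (1) and all $z$ for which $Ax\le z$ is nondegenerate.*

*(i) For $0<\varepsilon\le1$,*

$$\nu(\varepsilon)\le C\,m\sqrt{\frac{\log(e/\varepsilon)}{\varepsilon}}.$$

*(ii) If, in addition, $m\ge\varepsilon^{-8}$, then $\nu(\varepsilon)\le C\,m/\sqrt\varepsilon$.*

*(iii) For $D\ge1$, each index belongs to at most $4D$ pairs of the set $S_D$, which does not depend on $z$, and*

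$$\sum_{\{i,j\}\notin S_D}w_{ij}\le C\,m\,\frac{\log(eD)}D.$$

*Proof.* The symbols $C_1,C_2,\dots$ denote absolute constants, and $\ell=\log(e/\varepsilon)$. Let $\mathcal E(G)$ consist of the pairs with $w_{ij}\ge\varepsilon$ for which $E_{ij}$ occurs. By (7), Lemma 3.2 applies to $\mathcal E(G)$ with $\Lambda=M_2\ell$.

(i) Taking expectations in Lemma 3.2(c) gives $\frac34\nu(\varepsilon)\le m\sqrt{8M_2\ell/\varepsilon}$.

(iii) Lemma 3.2(a) shows that $\sum_j\mathbb P(n_{ij}\le D)\le2D$ for each $i$. This proves the first assertion.

Now take $\varepsilon:=D^{-2}$. If $w_{ij}\ge\varepsilon$ and $\{i,j\}\notin S_D$, then $E_{ij}$ and $n_{ij}>D$ hold together with probability at least $1/4$. Taking expectations in Lemma 3.2(b) gives

$$\frac D4\sum_{\{i,j\}\notin S_D,\ w_{ij}\ge\varepsilon}w_{ij}\le2M_2\,\ell\,m.$$

For the remaining pairs, we use (i) and the inequality $\log(e/(\varepsilon t))\le\ell\log(e/t)$ for $0<t\le1$:

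$$\sum_{w_{ij}<\varepsilon}w_{ij}\le\varepsilon\int_0^1\nu(\varepsilon t)\,dt\le C_1m\sqrt{\varepsilon\ell}.$$

Since $\ell=1+2\log D$, the two estimates prove (iii).

(ii) Regard the pairs with $w_{ij}\ge\varepsilon$ as the edges of a graph on $\{1,\dots,m\}$. We delete a few vertices and then find a dense subgraph on which one fixed plane can replace $G$.

By the first part of Lemma 3.2(b), taken in expectation, every degree is at most $3M_2\ell/\varepsilon\le3M_2\varepsilon^{-2}$.

As in Nazarov's argument [11], the sets $F_{\{i\}}+(0,\infty)a_i$ are pairwise disjoint, because the metric projection onto the polyhedron maps the $i$-th set into $F_{\{i\}}$. Hence

$$\sum_{\{i\}\in\mathcal I(A,z)}p_{\{i\}}\big(1-\Phi(z_i)\big)\le1. \tag{10}$$

If $\{i,j\}$ is an edge, then $|z_i|\le\|h_{\{i,j\}}\|\le H:=\sqrt{2\log(1/\varepsilon)}$. Therefore $1-\Phi(z_i)\ge\varphi_1(H+1)\ge\varepsilon^2/7$. Put

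$$\tau:=\frac{\varepsilon^4}{128\pi\log_2(2m)}.$$

By (10), at most $7/(\tau\varepsilon^2)$ nonisolated vertices have $p_{\{i\}}>\tau$. Deleting them removes at most $C_2\varepsilon^{-8}\log(2m)$ edges.

Suppose that $dm$ edges remain, with $d>0$. Successively deleting vertices of degree less than $d$ leaves a nonempty subgraph of minimum degree at least $d$. In this subgraph, let $V_t$ be the ball of radius $t$ around some fixed vertex. There is an integer $0\le t\le\log_2m$ with $\#V_{t+1}\le2\,\#V_t$. The set $\mathcal E$ of edges of the subgraph that meet $V_t$ satisfies

$$\#\mathcal E\ge\frac d2\,\#V_t\ge\frac d4\,\#V_{t+1}. \tag{11}$$

Fix an edge $J\in\mathcal E$ at the center of the balls. Each $I\in\mathcal E$ is reached from $J$ in at most $t+1$ steps between edges sharing a vertex. Lemma 6.2, proved in the appendix, then gives

$$\|\Pi_I-\Pi_J\|\le(t+1)\,64\pi\tau\varepsilon^{-4}\le\tfrac12.$$

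Let the columns of $B$ form an orthonormal basis of $N_J$. By Lemmas 6.3 and 3.1, the cones $Q_I(B)$ with $I\in\mathcal E$ and weights $w_I$ cover each point with total weight at most $4$. Each $l\in V_{t+1}$ lies on an edge of $\mathcal E$, so $B^Ta_l\ne0$. Thus Lemma 3.2(c) and (11) give $d\le4\sqrt{32/\varepsilon}$. Altogether,

$$\nu(\varepsilon)\le23\,m\,\varepsilon^{-1/2}+C_2\,\varepsilon^{-8}\log(2m).$$

For $m\ge\varepsilon^{-8}$ we have $\varepsilon^{-8}\le m^{15/16}\varepsilon^{-1/2}$, and (ii) follows. □

## 4. Discussion of the result

4.1. **What is being counted.** Parts (i) and (ii) count the probabilities that must be retained for an entrywise error bound. They do not locate them, and no sparse pattern independent of $z$ could do so. For instance, let $A=I_m$ and $\xi\sim\mathcal N(0,I_m)$. Then any given $w_{ij}$ is close to $1$ if $z_i=z_j=0$ and the other components of $z$ are large. Part (iii) shows that a fixed pattern does work if the error is measured by the average row sum of the normalized matrix.

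The diagonal of the Hessian needs no further probabilities. In the standardized setting, differentiating the formula of Theorem 1.1 with respect to $z_j$ gives

$$\partial_j^2\beta=-z_j\,\partial_j\beta-\sum_{i\ne j}(a_i^Ta_j)\,\partial_i\partial_j\beta.$$

Our estimates concern the mixed derivatives. Their errors enter the diagonal through this identity.

Some normalization is unavoidable in an upper bound. Consider the inequalities $\xi_0+\delta\xi_i\le0$ for $i=1,\dots,m$, with independent standard Gaussian variables. As $\delta\downarrow0$, each $p_{\{i,j\}}$ has a positive limit, while $f_{\{i,j\}}(0)\to\infty$. So all mixed second derivatives tend to infinity. Lower bounds, on the other hand, carry over to the derivatives themselves, because $\partial_i\partial_j\beta\ge w_{ij}/(2\pi)$ when the components of $A\xi$ have unit variance.

4.2. **Finding the pattern.** One realization of the numbers $n_{ij}$ requires two Gaussian samples and a sorting of $m$ planar vectors by angle. Draw $O(\log(2m/\delta))$ realizations, and retain the pairs of independent rows for which $n_{ij}\le D$ has relative frequency at least $3/8$.

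By Hoeffding's inequality, with probability at least $1-\delta$ the resulting set contains $S_D$ and contains only pairs with $\mathbb P(n_{ij}\le D)\ge1/4$. It then has at most $8D$ entries per row and satisfies the error bound in (iii) for all nondegenerate $z$ simultaneously. We have not optimized the constants and make no claim about numerical performance.

4.3. **Derivatives of higher order.** Theorem 3.1 holds for every $k$. It shows that, up to a constant, no choice of correlations makes a typical normalized derivative larger than it can be for independent components (compare (14) below).

**Theorem 4.1.** *For $k\ge2$ and $0<\alpha\le1$ there is a constant $C(k,\alpha)$ with the following property. If $m\ge k$ and $Ax\le z$ is nondegenerate, then fewer than $\alpha\binom mk$ sets $I$ with $\#I=k$ satisfy*

$$w_I>C(k,\alpha)\Big(\frac{\sqrt{\log m}}m\Big)^k. \tag{12}$$

*Proof.* Denote the right-hand side of (12) by $\varepsilon$, and take $C(k,\alpha)\ge1$. Since $w_I\le1$, we may assume $\varepsilon\le1$. By enlarging the constant, we may also assume that $m\ge3$ exceeds any given bound depending on $k$ and $\alpha$.

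Suppose that at least $\alpha\binom mk$ sets satisfy (12). In the standardized setting, appending $m$ zero columns to $A$ does not change the $w_I$. By Remark 2.1, the strict inequalities (12) persist if we replace $(A,0)$ by $(A,\delta I_m)$ for small $\delta>0$. So we may assume that the rows of $A$ are linearly independent.

Then, almost surely, any $k$ of the vectors $G^Ta_i$ in Theorem 3.1 are linearly independent. Choose such a realization for which $E_I$ occurs for at least three quarters of the sets satisfying (12). By Lemma 6.4, some point lies in at least $\kappa m^k$ of the corresponding cones $Q_I(G)$, where $\kappa=\kappa(k,\alpha)>0$. Now (7) gives

$$\kappa\,m^k\varepsilon\le M_k\big(\log(e/\varepsilon)\big)^{k/2}\le M_k\big((k+1)\log m\big)^{k/2}.$$

This is impossible if $C(k,\alpha)>M_k(k+1)^{k/2}/\kappa$. □

For $k\ge3$, we do not determine the number of derivatives above a general threshold $\varepsilon$.

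4.4. **Relation with existing bounds.** For $k=1$, Nazarov's inequality bounds the sum of the $w_{\{i\}}$ by $O(\sqrt{\log m})$; see [11], and [4] for a detailed proof. Fang, Koike, Liu and Zhao [6] extended this method to second and third derivatives of the Gaussian density integrated over a polyhedron. Their resulting estimates for distribution functions require lower bounds on the angles between rows. The preprint [15] bounds Gaussian integrals over faces of codimension two without such a condition, but weights each face by its exterior angle. That weight vanishes as the correlation tends to $1$, which is the regime of the example in Theorem 5.1. Koyama's Pfaffian system [9] treats the derivatives exactly and has rank equal to the number of nonempty faces.

Theorem 3.2 needs no condition on angles, and it cannot be derived from a bound on the sum of the $w_{ij}$ alone. That sum can be of order $m$ (take $D=1$ in Theorem 5.1), so Markov's inequality would give at best $m/\varepsilon$. The square root comes from the limited overlap of the cones in (7).

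The use of Gaussian random sections to avoid dependence on the dimension is familiar from the Gaussian kinematic formula [1] and from Kane's work on surface area [8]. The counting tools come from [2], [3] and [14]. The step that joins them here is the estimate in Theorem 3.1, which holds conditionally on the direction of the section.

## 5. Examples with many significant derivatives

The first example consists of groups of $D$ nearly parallel inequalities. Every inequality shares a face of size about $D^{-2}$ with every inequality in the next group.

**Theorem 5.1.** *For each $p\in(0,1)$ there is $c_p\in(0,1]$ with the following property. Let $\xi\sim\mathcal N(0,I_4)$, and let $D\ge1$ and $m\ge2D$ be integers. Then there is a nondegenerate system of $m$ inequalities with $\beta(z)\ge p$ for which at least $mD/3$ pairs satisfy $w_{ij}\ge c_p/D^2$.*

*Proof.* Put $n:=\lfloor m/D\rfloor\ge2$, and fix $t$ with $\Phi(t)>p$. For $i=1,\dots,D$ define

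$$t_i:=\frac{i-1/2}D,\qquad V_i:=\Big(\frac{i-1}D,\frac iD\Big),\qquad\psi_i(v):=2t_iv-t_i^2=v^2-(v-t_i)^2.$$

On $V_i$, the affine function $\psi_i$ is strictly larger than the other $\psi_j$, and its values lie in $[-1/4,1]$.

Write $x=(x_0,y,v_0,v_1)$, and let $[l]\in\{0,1\}$ be the parity of $l$. Consider the $nD$ inequalities

$$x_0+\delta\big(nly-2l^2+\psi_i(v_{[l]})\big)\le t\qquad(l=1,\dots,n;\ \ i=1,\dots,D). \tag{13}$$

Their joint probability tends to $\Phi(t)$ as $\delta\downarrow0$. Fix $0<\delta\le1/(7n^2)$ such that this probability exceeds $p$.

Let $1\le l<n$ and $1\le i,j\le D$. Take $v_{[l]}\in V_i$ and $v_{[l+1]}\in V_j$, and put $\Psi_r:=\max_q\psi_q(v_{[r]})\in[-1/4,1]$. For every $y$, the sequence

$$r\mapsto nry-2r^2+\Psi_r$$

is strictly concave, since its second differences are at most $-4+5/2$. Its terms with $r=l$ and $r=l+1$ agree if

$$y=\frac{4l+2+\Psi_l-\Psi_{l+1}}n\in(0,4).$$

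For this $y$, these two terms are the only maximal ones. Choose $x_0$ so that inequality $(l,i)$ in (13) is active. Then exactly the inequalities $(l,i)$ and $(l+1,j)$ are active, and $|x_0|\le|t|+1$. The two rows are linearly independent, because they have the same coefficient of $x_0$ and different coefficients of $y$.

The points constructed in this way form the graph of an affine map over a square of area $D^{-2}$. Thus the face of this pair contains a piece of area at least $D^{-2}$ on which $\|x\|^2\le(|t|+1)^2+18$. The right-hand side of (4) is therefore at least $2c_p/D^2$, where

$$c_p:=\frac1{4\pi}\exp\Big(-\frac{(|t|+1)^2+18}2\Big).$$

The number of such pairs is $(n-1)D^2\ge(n+1)D^2/3\ge mD/3$.

Add $m-nD$ inequalities $x_0\le R$, with $R>|t|+1$ so large that the probability still exceeds $p$. They do not affect the pieces constructed above.

It remains to ensure nondegeneracy. If the rows of $A^I$ are dependent, then $A^Ix=z^I$ is solvable only for $z$ in a proper linear subspace. Hence an arbitrarily small perturbation of $z$ makes the system nondegenerate. By continuity of $\beta$ and Remark 2.1, a sufficiently small one preserves $\beta(z)\ge p$ and gives the bounds $w_{ij}\ge c_p/D^2$. □

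**Corollary 5.1.** *Fix $p\in(0,1)$. Among the nondegenerate systems of $m$ inequalities with $s=4$ and $\beta(z)\ge p$, the following occur.*

*(a) If $0<\varepsilon\le c_p$ and $m\ge2/\sqrt\varepsilon$, there is a system with*

$$\nu(\varepsilon)\ge\frac{\sqrt{c_p}}6\,\frac m{\sqrt\varepsilon}.$$

*(b) If $L\ge1$ is an integer and $m\ge12L$, there is a system for which every set $S$ of at most $Lm$ pairs satisfies*

$$\sum_{\{i,j\}\notin S}w_{ij}\ge\frac{c_p}{36}\,\frac mL.$$

*Proof.* Apply Theorem 5.1 with $D=\lfloor\sqrt{c_p/\varepsilon}\rfloor$ for (a), and with $D=6L$ for (b). □

Together with Theorem 3.2(ii), part (a) shows that the largest possible value of $\nu(\varepsilon)$ at feasible points of (1) has exact order $m/\sqrt\varepsilon$ for $\varepsilon\le c_p$ and $m\ge\varepsilon^{-8}$. The constants depend only on $p$. For $2/\sqrt\varepsilon\le m<\varepsilon^{-8}$, our bounds differ by a factor of order $\sqrt{\log(e/\varepsilon)}$.

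The second example shows that the logarithms cannot be removed for all $m$. Take $A=I_m$, $\xi\sim\mathcal N(0,I_m)$ and $z=(t,\dots,t)$ with $\Phi(t)^m=p$. As $m\to\infty$,

$$1-\Phi(t)\sim\frac{\log(1/p)}m,\qquad t\sim\sqrt{2\log m},\qquad e^{-t^2/2}\sim\sqrt{2\pi}\,t\,(1-\Phi(t)).$$

Hence, for fixed $k$, every $I$ with $\#I=k$ satisfies

$$w_I=e^{-kt^2/2}\,\Phi(t)^{m-k}\sim p\,\Big(\frac{\log(1/p)\sqrt{4\pi\log m}}m\Big)^k. \tag{14}$$

So the order in Theorem 4.1 is attained for every $k$.

For $k=2$, let $\varepsilon$ be the common value of the $w_{ij}$. Then $\nu(\varepsilon)=\binom m2$ has order $m\sqrt{\log(e/\varepsilon)/\varepsilon}$, which matches Theorem 3.2(i). Finally, let $D=m/8$. Any pattern with at most $4D$ entries per row omits a total of order $\log m$, that is, of order $m\log(eD)/D$. This matches Theorem 3.2(iii), even for patterns chosen with knowledge of $z$.

## 6. Appendix

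We collect the auxiliary statements used above. Lemmas 6.2 and 6.3 refer to a nondegenerate system in the standardized setting, and matrices carry the spectral norm.

**Lemma 6.1.** *Inequality (5) holds for every open convex set $K$.*

*Proof.* We may assume $q:=\gamma(K)>0$. Let $b\in K$ be the barycenter of $\gamma$ restricted to $K$. For every $y$, Jensen's inequality gives

$$\gamma(K+y)=\int_Ke^{-x^Ty-\|y\|^2/2}\,d\gamma(x)\ge q\,e^{-b^Ty-\|y\|^2/2}.$$

Taking $y=-b$ shows that $e^{-\|b\|^2/2}\ge q$. By convexity, $K+(t-1)b\subseteq tK$. Taking $y=(t-1)b$ therefore gives

$$\gamma(tK)\ge q\,e^{-(t^2-1)\|b\|^2/2}\ge q^{t^2}.\qquad\square$$

The next lemma says that two large faces of a thin facet are almost parallel.

**Lemma 6.2.** *If $w_{ij}\ge\varepsilon$ and $w_{il}\ge\varepsilon$, then $\|\Pi_{\{i,j\}}-\Pi_{\{i,l\}}\|\le64\pi\,p_{\{i\}}\,\varepsilon^{-4}$.*

*Proof.* Let $e_j,e_l$ be the normalized projections of $a_j,a_l$ onto $a_i^\perp$, and let $\theta\in[0,\pi/2]$ be the angle between the lines they span. The norm to be estimated is $\|e_je_j^T-e_le_l^T\|=\sin\theta$. We may assume $\theta>0$.

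On the plane $W:=\operatorname{span}\{e_j,e_l\}$, define

$$f(y):=e^{-\|y\|^2/2}\ \gamma\big(\{y'\in a_i^\perp\cap W^\perp\mid y+y'\in\overline{K_{\{i\}}}\}\big).$$

This function is log-concave by Prékopa's theorem on marginals [13], and $\int_Wf=2\pi p_{\{i\}}$.

Within the hyperplane $a_i^Tx=z_i$, the equation $a_j^Tx=z_j$ takes the form $e_j^Ty=r$, where $z_i^2+r^2=\|h_{\{i,j\}}\|^2$. The integral of $f$ along this line in $W$ equals

$$\sqrt{2\pi}\,e^{-r^2/2}\,p_{\{i,j\}}\ge\sqrt{2\pi}\,\varepsilon.$$

Put $\lambda:=\varepsilon^2/8$. Where $f<\lambda$, we have $f(y)\le\sqrt\lambda\,e^{-\|y\|^2/4}$. So this part of the line contributes at most $2\sqrt{\pi\lambda}=\sqrt{2\pi}\,\varepsilon/2$. Since $f\le1$, the convex set $\{f\ge\lambda\}$ contains a segment of length $\varepsilon$ orthogonal to $e_j$.

For the same reason, it contains such a segment orthogonal to $e_l$. It then contains the Minkowski average of the two segments, a parallelogram of area $\varepsilon^2\sin\theta/4$. Hence $2\pi p_{\{i\}}\ge\varepsilon^4\sin\theta/32$. □

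**Lemma 6.3.** *Let $I,J\in\mathcal I(A,z)$ be pairs with $\|\Pi_I-\Pi_J\|\le1/2$, and let the columns of $B$ form an orthonormal basis of $N_J$. Then $A^IB$ is regular, and $\mathbb P((\xi+N_J)\cap F_I\ne\emptyset)\ge w_I/4$.*

*Proof.* Let $P$ be the orthogonal projector onto $T_J$. For $y\in T_I$ we have $\|\Pi_Jy\|\le\|y\|/2$, and so $\|Py\|\ge\|y\|/2$. In particular $T_I\cap N_J=\{0\}$, which means that $A^IB$ is regular.

The contraction $P:T_I\to T_J$ is the identity on $T_I\cap T_J$, a subspace of codimension at most two in $T_I$. Thus at most two of its singular values differ from $1$, and its Jacobian is at least $1/4$. The probability in question equals $\gamma(PF_I)$. Since $\|Px\|\le\|x\|$, formula (4) gives

$$\gamma(PF_I)\ge\frac14\int_{F_I}(2\pi)^{-(s-2)/2}e^{-\|x\|^2/2}\,do(x)=\frac{w_I}4.\qquad\square$$

The last lemma transfers the second selection lemma from simplices to cones, following the counting scheme of [2]. We use three published results.

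- *Supersaturation* ([5]; see [10, Section 9.2]). Given $k,t$ and $\alpha>0$, there is $\kappa>0$ such that, for large $m$, every $k$-uniform hypergraph with $m$ vertices and at least $\alpha m^k$ edges contains at least $\kappa m^{kt}$ complete $k$-partite subhypergraphs with classes of size $t$.
- *The second selection lemma* ([2], [14]; see [10, Section 9.2]). Given $d$ and $\alpha>0$, there is $\kappa>0$ such that, among any $\alpha\binom n{d+1}$ or more simplices spanned by $n$ points in general position in $\mathbb R^d$, at least $\kappa\binom n{d+1}$ have a common point.
- *The ham sandwich theorem* (see [10, Section 1.4]). For any $k$ finite sets in $\mathbb R^k$, there is a hyperplane each of whose open sides contains at most half of each set.

**Lemma 6.4.** *For $k\ge2$ and $\alpha>0$ there are $\kappa>0$ and $m_0$ with the following property. Let $m\ge m_0$, and let any $k$ of the vectors $b_1,\dots,b_m\in\mathbb R^k$ be linearly independent. Let $\mathcal H$ be a family of at least $\alpha m^k$ index sets of size $k$. Then some point lies in at least $\kappa m^k$ of the open cones spanned by $\{b_i\}_{i\in I}$, $I\in\mathcal H$.*

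*Proof.* All constants below depend only on $k$ and $\alpha$. We first find an open half-space that contains many of the cones.

By supersaturation, $\mathcal H$ contains at least $\kappa_1m^{4k^2}$ complete $k$-partite subhypergraphs with classes of size $4k$. Fix one of them, and apply the ham sandwich theorem to $\{0\}$ and its first $k-1$ classes. The hyperplane passes through $0$, so it contains at most $k-1$ of the $b_i$. One of its open sides therefore contains at least $k$ vectors from each of the $k$ classes. Call the set of these vectors $X$.

The cone $\{e\mid e^Tb\ge0\text{ for all }b\in X\}$ is pointed and differs from $\{0\}$. A generator $e$ of one of its extreme rays is orthogonal to exactly $k-1$ vectors of $X$, with index set $J$, say. Each class still contains a vector with $e^Tb>0$. We thus obtain a set $J$, a side of the hyperplane spanned by $\{b_j\}_{j\in J}$, and a set $I\in\mathcal H$ whose vectors lie strictly on that side.

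Such a triple specifies $2k-1$ vertices, so it arises from $O(m^{4k^2-2k+1})$ subhypergraphs. There are at most $2m^{k-1}$ choices of $J$ and a side. Hence some open half-space $\{e^Tb>0\}$ contains the vectors of at least $\kappa_2m^k$ members of $\mathcal H$.

Project the vectors in this half-space centrally onto the hyperplane $\{e^Tb=1\}$. The resulting points are in general position. The second selection lemma with $d=k-1$ gives a point $c\ne0$ that lies in at least $\kappa_3m^k$ of the closed cones.

If $c$ is on the boundary of one of these cones, then $c\in\operatorname{span}\{b_j\}_{j\in J}$ for a set $J$ of $k-1$ of its indices. Remove from $J$ an index whose coefficient in $c$ is nonzero. The remaining $k-2$ vectors and $c$ span the same hyperplane, and this hyperplane determines $J$. So there are at most $m^{k-2}$ such sets $J$, and $c$ is on the boundary of at most $m^{k-1}$ cones. For large $m$, the assertion follows with $\kappa=\kappa_3/2$. □
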